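# Diffusivity Estimation for Linear Stochastic Partial Differential Equations without a Temporal Noise Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The diffusivity of a linear stochastic partial differential equation with zero initial condition is estimated from $N$ Fourier modes, observed continuously on a fixed time interval. The modes of the noise are continuous, square integrable processes that set in at time zero. They are independent and, after a known rescaling, identically distributed. Their law is otherwise unknown.

For the heat equation in dimension $d$, it is shown that consistent estimation under all such laws is possible if and only if $d\ge4$. For $d\le3$ there is a smooth noise, known up to its amplitude, under which different diffusivities generate equivalent laws of the whole solution. For $d\geq 4$ a sign estimator has error $o_{\mathbb P}(N^{2/d-1/2})$, and this exponent cannot be improved.

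If the noise is centered Gaussian with an arbitrary unknown covariance, stationary or not, the local minimax rate is $N^{-1/2-1/d}$ for $d\ge2$. In $d=1$ it is only $N^{-1}$, instead of the white noise rate $N^{-3/2}$.

## 1 Introduction

The spectral approach recovers the diffusivity $\theta$ of an equation

$$\mathrm dX_t=\theta AX_t\,\mathrm dt+(-A)^{-\gamma}\,\mathrm dV_t,\qquad X_0=0, \tag{1.1}$$

in finite time from an increasing number $N$ of Fourier modes. If $V$ is a cylindrical Wiener process and the eigenvalues of $-A$ grow like $k^\beta$, the optimal rate is $N^{-(1+\beta)/2}$. For the Laplacian in dimension $d$ we have $\beta=2/d$.

Chapter 3 of Pasemann's thesis [Pas21] shows how strongly the usual estimator depends on the temporal structure of $V$. Under Ornstein–Uhlenbeck noise it acquires a bias of order $N^{-\beta}$ [Pas21, Theorem 3.7]. Under integrated noise it converges to zero [Pas21, Theorem 3.15]. Each defect is repaired there by an estimator designed for the noise at hand. This suggests a question: *is the diffusivity determined by the data if no model for the temporal behavior of the noise is available?*

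### Context and Literature

Identifiability in finite time goes back to [HR95]. Fractional noise is treated by maximum likelihood in [CLP09], by a minimum contrast method in [Kří20] and by least squares in [KŠ22]. Noise that is constant in time is considered in [CKL20]. In these works, as in [Pas21], the noise is Gaussian and its temporal covariance is known up to finitely many parameters. We are not aware of published results for an unrestricted covariance or an unrestricted law.

The critical dimension four also occurs for Gaussian Matérn fields, where it decides whether variance and range can be separated [Zha04, And10, BK23]. In our problem it appears only once Gaussianity is dropped.

Several of our tools have classical precursors:

- the sign estimator is modeled on [Sen68];
- eliminating serial correlation by additional lagged regressors is due to [Dur60];
- stopping at a prescribed level of information is standard in sequential estimation [LS01, Chapter 17];
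- we use the small-ball method of [KM15];
- the Gaussian lower bound was suggested by the quasi-invariance of measures on loop groups [Dri97], although no result of that theory is used.

### Main Results and Outline

The setting is fixed in Section 2. The equation is linear, $\gamma$ is known, and $\theta$ lies in a known compact interval. The noise modes are i.i.d. and set in at time zero.

- Section 3 treats arbitrary laws. For $\beta\le1/2$, one estimator has error $o_{\mathbb P}(N^{\beta-1/2})$ under every admissible law (Theorem 3.1). This exponent is optimal, and for $\beta>1/2$ no estimator is consistent under all admissible laws, even if the whole solution is observed (Theorem 3.3).
- Section 4 treats centered Gaussian noise with an arbitrary covariance. The local minimax rate is $N^{-(1+\min(\beta,1))/2}$ (Theorems 4.4 and 4.5). In particular, it is never faster than $N^{-1}$, however fast the eigenvalues grow.

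For the Laplacian, the results compare with the classical one as follows.

| Noise | $d=1$ | $d=2,3$ | $d\ge4$ |
|---|---|---|---|
| white [HR95] | $N^{-3/2}$ | $N^{-1/2-1/d}$ | $N^{-1/2-1/d}$ |
| Gaussian, unknown covariance | $N^{-1}$ | $N^{-1/2-1/d}$ | $N^{-1/2-1/d}$ |
| unknown law | not identifiable | not identifiable | $o_{\mathbb P}(N^{-1/2+2/d})$ |

### A First Example

The following heuristic is meant for orientation only. On an infinite time horizon, the Laplace transforms of a rescaled mode $x_k$ and its noise $v_k$ satisfy

$$\ln|\hat x_k(z)|=-\ln(1+\theta\lambda_k/z)+\ln|\hat v_k(z)|.$$

For $z$ of the order of $\lambda_N$, this is a regression problem in $k$ with i.i.d. errors.

For Gaussian noise the errors have a spread of order one, and about $\lambda_N$ values of $z$ can be used in finite time. However, $N$ samples allow us to decorrelate only about $N$ of them. This suggests the rate $(N\min(\lambda_N,N))^{-1/2}$.

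For a general noise, the only constraint on the spread is that it is $o(z)$. This suggests the rate $\lambda_N/\sqrt N$.

## 2 The Setting

Let $A$ be a self-adjoint, negative definite operator with compact resolvent on a separable Hilbert space $H$. Denote the eigenpairs of $-A$ by $(\lambda_k,\Phi_k)$, in increasing order, and assume $\lambda_k/k^\beta\to\Lambda>0$ for some $\beta>0$. Let $\theta\in\Theta=[\theta_-,\theta_+]$ with $0<\theta_-<\theta_+$. By rescaling time, we take the observation interval to be $[0,1]$.

In (1.1), let $V=\sum_kv_k\Phi_k$, where the $v_k$ are independent copies of a real process $v$ with continuous paths, $v(0)=0$ and $\mathbb E\|v\|_\infty^2<\infty$. The rescaled modes $x_k=\lambda_k^\gamma\langle X,\Phi_k\rangle$ are defined by

$$x_k(t)+\theta\lambda_k\int_0^tx_k(r)\,\mathrm dr=v_k(t). \tag{2.1}$$

Then $\|x_k\|_\infty\le2\|v_k\|_\infty$, so $X$ is a continuous $H$-valued process if $\gamma>1/(2\beta)$. We observe $x_1,\dots,x_N$.

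A continuous function on $[0,1]$ is called *active* if it does not vanish identically on any interval $[0,t]$, $t>0$. Our only non-degeneracy condition is:

**(Act)** With positive probability, the path of $v$ is active.

Unless stated otherwise, $c,C>0$ denote changing constants that depend only on $\Theta$ and $(\lambda_k)$, and $N$ is large. We write $a\simeq b$ if $cb\le a\le Cb$. The Euclidean norm is $|\cdot|$, and $\mathrm{KL}$ is the Kullback–Leibler divergence.

Set $\mathcal Lf(z)=\int_0^1e^{-zt}f(t)\,\mathrm dt$, $\rho=\lambda_N$ and $\ell_k=\lambda_k/\rho$. Note that $\ell_k-(k/N)^\beta\to0$ uniformly in $k\le N$. For $\zeta\in[1,2]$, let

$$y_k(\zeta)=\frac{\mathcal Lx_k(\rho\zeta)}{\zeta},\qquad\eta_k(\zeta)=\mathcal Lv_k(\rho\zeta),\qquad y_k^0(\zeta)=\frac{\eta_k(\zeta)}{\zeta+\theta\ell_k}.$$

Only $y_k$ is observed, but it is very close to $y_k^0$.

**Lemma 2.1.** *For $\rho\geq1$ and $\zeta\in[1,2]$,*

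$$|y_k(\zeta)-y^0_k(\zeta)|\le e^{-\rho}\|v_k\|_\infty,\qquad\|y_k(\zeta)-y^0_k(\zeta)\|_{L^2(\Omega)}\le e^{-\rho}\sup_t\|v(t)\|_{L^2(\Omega)}.$$

*Proof.* Write $z=\rho\zeta$ and $\mu=\theta\lambda_k$. Applying $\mathcal L$ to (2.1) gives $(\zeta+\theta\ell_k)y_k=\eta_k+z^{-1}e^{-z}\mu\int_0^1x_k\,\mathrm dt$. Further, $\mu\int_0^1x_k\,\mathrm dt=\int_0^1\mu e^{-\mu(1-t)}v_k(t)\,\mathrm dt$. Both bounds follow. □

The next lemma shows that $\eta_k$ is typically much larger than this error.

**Lemma 2.2.** *Let $f$ be a continuous function from $[0,1]$ into the unit ball of a real Hilbert space. Let $\zeta_1<\dots<\zeta_m$ be points in $[1,2]$ with gaps at least $\delta/m$, where $0<\delta\le1$.*

*(i) $\prod_{l\ne i}|\zeta_i-\zeta_l|\ge(\delta/(2e))^{m-1}$ for every $i$.*

*(ii) For $0<z_0\le\rho$,*
$$\|\mathcal Lf(z_0)\|\le e^{-mz_0/\rho}+2m(8e/\delta)^m\max_i\|\mathcal Lf(\rho\zeta_i)\|.$$

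*(iii) Let $f$ be active and $\epsilon>0$. Then $\sup_{z>0}e^{\epsilon z}\|\mathcal Lf(z)\|=\infty$. Moreover, the Lebesgue measure of $\{\zeta\in[1,2]:\|\mathcal Lf(\rho\zeta)\|\le e^{-\epsilon\rho}\}$ tends to zero as $\rho\to\infty$.*

*Proof.* (i) The product is at least $(\delta/m)^{m-1}(i-1)!\,(m-i)!$, and $(i-1)!\,(m-i)!\ge2^{1-m}(m-1)!\ge(m/(2e))^{m-1}$.

(ii) Testing with a unit vector, we may assume that $f$ is scalar. Then $|\mathcal Lf|\le1$ on the right half-plane. Set $z_i=\rho\zeta_i$ and

$$\mathcal B_i(z)=\prod_{l\ne i}\frac{z_l-z}{z_l+z},\qquad P=\sum_i\mathcal Lf(z_i)\frac{\mathcal B_i}{\mathcal B_i(z_i)}.$$

By (i), $|P|\le\epsilon_1:=m(8e/\delta)^m\max_i|\mathcal Lf(z_i)|$ on the half-plane. Since $\mathcal Lf-P$ vanishes at all $z_i$, division by the Blaschke product gives

$$|\mathcal Lf(z_0)-P(z_0)|\le(1+\epsilon_1)\prod_l\frac{z_l-z_0}{z_l+z_0}\le(1+\epsilon_1)e^{-mz_0/\rho}.$$

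(iii) Suppose the supremum is finite, and let w.l.o.g. $\epsilon<1$. The entire function $z\mapsto\int_0^\epsilon e^{z(\epsilon-t)}f(t)\,\mathrm dt$ is of exponential type. It is bounded for $\operatorname{Re}z\le0$ and on the positive axis. By the Phragmén–Lindelöf theorem it is bounded, hence constant, hence zero. So $f=0$ on $[0,\epsilon]$, a contradiction.

Now suppose that the set in question has measure at least $\delta$ along a sequence $\rho\to\infty$. For any $m$ it then contains $m$ points with gaps at least $\delta/m$. Take $m=\lceil\epsilon'\rho\rceil$ with $\epsilon'\ln(8e/\delta)<\epsilon$. In the limit, (ii) yields $\|\mathcal Lf(z_0)\|\le e^{-\epsilon'z_0}$ for all $z_0>0$, which we have just excluded. □

For lower bounds we use Le Cam's method [Tsy09, Chapter 2]. Suppose two laws, or two mixtures of laws, have diffusivities $\theta$ and $\vartheta$ and total variation distance $\mathrm{TV}$. Then, under one of them, any estimator errs by at least $|\theta-\vartheta|/2$ with probability at least $(1-\mathrm{TV})/2$. Further, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

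## 3 The Case of an Arbitrary Noise Law

### 3.1 A Sign Estimator

We compare each low mode $k\le N/3$ with the high mode $k'=N+1-k$. Let $\chi(u)=\max(-1,\min(u,1))$ and

$$a_k(\vartheta,\zeta)=\frac{\zeta+\vartheta\ell_{k'}}{\zeta+\vartheta\ell_k},\qquad\Xi_N(\vartheta)=\sum_{k\le N/3}\int_1^2\chi\Big(e^{\rho/2}\big(a_k(\vartheta,\zeta)|y_{k'}(\zeta)|-|y_k(\zeta)|\big)\Big)\mathrm d\zeta.$$

Since $\ell_{k'}-\ell_k\ge c$, there is $c_0>0$ with $\partial_\vartheta\ln a_k\ge2c_0$ on $\Theta$. In particular, $\Xi_N$ is nondecreasing. Define

$$\hat\theta_N^{\mathrm{sgn}}=\inf\{\vartheta\in\Theta:\Xi_N(\vartheta)\ge0\},\qquad\inf\emptyset:=\theta_+.$$

**Theorem 3.1.** *Let $\beta\le1/2$. For every $\theta\in\Theta$ and every noise law that satisfies (Act),*

$$N^{1/2-\beta}\big(\hat\theta_N^{\mathrm{sgn}}-\theta\big)\xrightarrow{\mathbb P}0.$$

*Proof.* Let $\delta=t\rho/\sqrt N$, where $t>0$ is so small that $\delta\le1$. We show $\mathbb P(\hat\theta_N^{\mathrm{sgn}}>\theta+\delta)\to0$. We may assume $\theta+\delta\in\Theta$, and then this event implies $\Xi_N(\theta+\delta)<0$.

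The summands of $\Xi_N$ are independent and bounded by one, so its variance is at most $N$. By Lemma 2.1, replacing $y$ by $y^0$ changes its mean by at most $CNe^{-\rho/2}\mathbb E\|v\|_\infty=o(1)$.

Fix $k$ and $\zeta$. The variables $U=|y_k^0|$ and $U'=a_k(\theta,\zeta)|y^0_{k'}|$ are i.i.d., so $\chi(e^{\rho/2}(U'-U))$ is centered. Hence the mean of the integrand at $\theta+\delta$ is at least the mean of

$$\chi\big(e^{\rho/2}((1+2c_0\delta)U'-U)\big)-\chi\big(e^{\rho/2}(U'-U)\big).$$

This difference is nonnegative. For large $N$, it is at least one on the event

$$e^{-\rho/4}\le|\eta_{k'}|\le|\eta_k|\le(1+c_0\delta)|\eta_{k'}|. \tag{3.1}$$

Fix $0<\epsilon<1/4$. Partition $[e^{-\epsilon\rho},e^{\epsilon\rho}]$ into $M\le C\epsilon\sqrt N/t$ intervals whose endpoints have ratio at most $1+c_0\delta$. Let $p_N(\zeta)$ be the probability that $|\eta_k(\zeta)|$ lies in their union. By the Cauchy–Schwarz inequality, $|\eta_k|$ and $|\eta_{k'}|$ lie in the same interval with probability at least $p_N(\zeta)^2/M$. By symmetry, (3.1) has at least half of this probability.

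Let $p>0$ be the probability in (Act). Lemma 2.2 (iii), applied to each active path after normalization, and Fatou's lemma give $\liminf_N\int_1^2p_N\,\mathrm d\zeta\ge p$. Therefore

$$\mathbb E\,\Xi_N(\theta+\delta)\ge cp^2t\sqrt N/\epsilon.$$

Chebyshev's inequality gives $\limsup_N\mathbb P(\Xi_N(\theta+\delta)\le0)\le C\epsilon^2/(p^4t^2)$, and $\epsilon$ is arbitrary.

The same argument, with $k$ and $k'$ exchanged in (3.1), shows $\mathbb P(\Xi_N(\theta-\delta)\ge0)\to0$. □

### 3.2 A Noise that Hides the Diffusivity

A change of $\theta$ shifts the logarithm of the Laplace transform of a mode. We construct a noise for which this logarithm is a Gaussian analytic function with very large fluctuations. The notation is that of Lemma A.2.

Given $v$, let $\mathbb Q^{(k)}_\theta$ be the law of $x_k$ if the diffusivity is $\theta$ and the noise is $\theta v$. The amplitude of the noise is part of its unknown law, so this is a submodel.

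**Proposition 3.2.** *Let $0<\alpha<1$. There is a symmetric process $v$ with smooth, almost surely active paths, such that all moments of $\|v\|_\infty$ are finite and*

$$\mathrm{KL}\big(\mathbb Q_\theta^{(k)}\,\|\,\mathbb Q_\vartheta^{(k)}\big)\le C_\alpha(\theta-\vartheta)^2\lambda_k^{-2\alpha},\qquad\theta,\vartheta\in\Theta,\ k\in\mathbb N.$$

*Proof.* Constants may depend on $\alpha$. Fix $\alpha<\alpha_1<\alpha_2<\alpha_3<1$. Let $G$ be the scalar Gaussian analytic function associated with $\mathcal A=\mathcal A(3\pi/4,\omega)$, where $\omega(t)=t^\alpha$. By Lemma A.2 with $\omega'(t)=\max(1,t)^{\alpha_1}$,

$$\nu(G):=\sup_{\operatorname{Re}s\ge1}|s|^{-\alpha_1}|G(s)|$$

is almost surely finite. By Fernique's theorem, all its moments are finite. Set

$$\mathsf m(G)=\sup_{\operatorname{Re}s\ge1}\big(\operatorname{Re}G(s)-|s|^{\alpha_2}\big).$$

Comparison with $s=1$ shows that this supremum can be restricted to

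$$|s|\le(2\nu(G)+2)^{1/(\alpha_2-\alpha_1)}. \tag{3.2}$$

Let $g$ be standard normal and $\varepsilon$ a uniform random sign, with $G,g,\varepsilon$ independent. Define

$$\hat v(s)=\varepsilon\exp\big(g-\mathsf m(G)+G(s)-s^{\alpha_3}\big),\qquad v(t)=\frac1{2\pi i}\int_{\operatorname{Re}s=1}e^{st}\hat v(s)\,\mathrm ds.$$

On $\operatorname{Re}s\ge1$ we have $|\hat v(s)|\le\exp(g+|s|^{\alpha_2}-\cos(\pi\alpha_3/2)|s|^{\alpha_3})$. Thus $v$ is real and smooth, it vanishes for $t\le0$, and $|v(t)|\le Ce^{g+t}$. Its Laplace transform on $[0,\infty)$ is $\hat v$. This transform does not decay exponentially on the real axis, so $v$ is active.

Let $\lambda=\lambda_k$ and $L_\theta(s)=\ln(1+s/(\theta\lambda))$. The solution of (2.1) on $[0,\infty)$ with noise $\theta v$ has the Laplace transform

$$\frac{s\,\theta\,\hat v(s)}{s+\theta\lambda}=\frac{\varepsilon s}{\lambda}\exp\big(\tilde g+\tilde G(s)-s^{\alpha_3}\big),\qquad\tilde G=G-L_\theta,\quad\tilde g=g-\mathsf m(G).$$

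So $x_k$ is a function of $(\varepsilon,\tilde G,\tilde g)$ that does not involve $\theta$. Given $\tilde G$, the variable $\tilde g$ is normal with mean $-\mathsf m(\tilde G+L_\theta)$ and variance one. With $D=L_\vartheta-L_\theta$, the Cameron–Martin theorem and the chain rule give

$$\mathrm{KL}\big(\mathbb Q_\theta^{(k)}\,\|\,\mathbb Q_\vartheta^{(k)}\big)\le\tfrac12\|D\|_{\mathcal A}^2+\tfrac12\,\mathbb E\big(\mathsf m(G+D)-\mathsf m(G)\big)^2.$$

Since $\partial_\theta L_\theta=-s/(\theta(s+\theta\lambda))$, we have $|D(s)|\le C|\theta-\vartheta|\min(1,|s|/\lambda)$ for $|\arg s|<3\pi/4$. Hence

$$\|D\|_{\mathcal A}^2\le C(\theta-\vartheta)^2\int_0^\infty\min(1,t/\lambda)^2\,t^{-2\alpha}\,\frac{\mathrm dt}t\le C(\theta-\vartheta)^2\lambda^{-2\alpha}.$$

Finally, $\nu(G+D)\le\nu(G)+C$. Applying (3.2) to both $G$ and $G+D$ yields

$$|\mathsf m(G+D)-\mathsf m(G)|\le C|\theta-\vartheta|\,\lambda^{-1}(1+\nu(G))^{1/(\alpha_2-\alpha_1)}.$$

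This proves the claim. □

**Theorem 3.3.** *Let $v$ be the noise from Proposition 3.2, and let $\mathbb Q_\theta=\bigotimes_{k\ge1}\mathbb Q_\theta^{(k)}$.*

*(i) Let $\beta>1/2$ and $1/(2\beta)<\alpha<1$. Then the laws $\mathbb Q_\theta$, $\theta\in\Theta$, are mutually equivalent. No sequence of estimators is consistent under two of them, even if all modes are observed.*

*(ii) Let $\beta\le1/2$ and $0<\alpha<1$. There is $c_\alpha>0$ such that every estimator $\hat\theta_N$ based on $x_1,\dots,x_N$ satisfies*

$$\sup_{\theta\in\Theta}\mathbb Q_\theta\big(|\hat\theta_N-\theta|\ge c_\alpha N^{\alpha\beta-1/2}\big)\ge\tfrac14.$$

*Proof.* (i) As $\sum_k\lambda_k^{-2\alpha}<\infty$, the divergence between $\mathbb Q_\theta$ and $\mathbb Q_\vartheta$ is finite in both directions. The laws are therefore equivalent, and limits in probability agree under equivalent laws.

(ii) The divergence for the first $N$ modes is at most $C_\alpha(\theta-\vartheta)^2N^{1-2\alpha\beta}$. Apply Le Cam's method. □

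Since $\alpha<1$ is arbitrary, the exponent in Theorem 3.1 is optimal.

## 4 The Case of Gaussian Noise

Now let $v$ be centered Gaussian with covariance function $R$. Let $\mathcal R$ be the set of all covariance functions that arise in this way, with the uniform metric, and write $\mathbb P_{\theta,R}$ for the law of the solution.

### 4.1 The Estimator

Set $n=\lfloor\kappa\min(\rho,N)\rfloor$. Here $\kappa\le10^{-3}$ is a sufficiently small constant that depends only on $\Theta$ and $(\lambda_k)$. In the estimates below, $c$ and $C$ do not depend on $\kappa$.

*Nodes.* Let $m=\lceil\rho/1000\rceil$. Among the points $1+i/(4m)$, $1\le i\le4m$, keep the $2m$ points with the largest values of $|y_1(\zeta)|$. Order them increasingly and take every $\lfloor2m/n\rfloor$-th one until $n$ points $\zeta_1<\dots<\zeta_n$ are chosen. Their gaps are at least $1/(4n)$. The first mode is not used again.

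*Regressions.* Let $\mathbf y_j=(y_k(\zeta_j))_{k=2}^N$, $L=\operatorname{diag}(\ell_2,\dots,\ell_N)$ and $W_j(\vartheta)=L(\zeta_j+\vartheta L)^{-1}$. Let $\Pi_j$ be the orthogonal projection onto the orthogonal complement of $\operatorname{span}\{\mathbf y_i,L\mathbf y_i:i<j\}$. Set

$$u_j=\Pi_j\mathbf y_j,\qquad q_j=\Pi_jL\mathbf y_j,\qquad r_j(\vartheta)=\zeta_ju_j+\vartheta q_j,$$

$$\psi_j(\vartheta)=\langle r_j(\vartheta),q_j\rangle-\frac{\operatorname{tr}(\Pi_jW_j(\vartheta))}{\operatorname{tr}\Pi_j}\,|r_j(\vartheta)|^2.$$

*Weights and stopping.* With the convention $0/0=0$, let

$$Q_j=|u_j|^2+|q_j|^2,\qquad S_j=\min_{\vartheta\in\Theta}|r_j(\vartheta)|^2,\qquad D_j=S_j+\frac{Q_j}n,\qquad J_j=\frac{Q_j}{D_j}.$$

Let $\tau$ be the first $j$ with $J_1+\dots+J_j\ge n/2$, and $\tau=n$ if there is none. The estimator $\hat\theta_N^{\mathrm{reg}}$ is the smallest minimizer over $\Theta$ of $|\Psi|$, where

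$$\Psi(\vartheta)=\sum_{j\le\tau}\frac{\psi_j(\vartheta)}{D_j}.$$

We will use the three groups of modes $K_a=\{k:(2a-1)N/6<k\le aN/3\}$, $a=1,2,3$. Values of $\ell_k$ from different groups differ by at least $c$.

**Lemma 4.1.** *If $Q_j>0$ for all $j\le\tau$, then $\Psi'\ge cn$ on $\Theta$. Consequently, $|\hat\theta_N^{\mathrm{reg}}-\theta|\le C|\Psi(\theta)|/n$.*

*Proof.* With the probability weights $\pi_k=(\Pi_j)_{kk}/\operatorname{tr}\Pi_j$, we have

$$\psi_j(\vartheta)=\sum_k\pi_k\frac{\zeta_j\langle\zeta_ju_j+\vartheta q_j,\,q_j-\ell_ku_j\rangle}{\zeta_j+\vartheta\ell_k},\qquad\psi_j'(\vartheta)=\sum_k\pi_k\frac{\zeta_j^2\,|q_j-\ell_ku_j|^2}{(\zeta_j+\vartheta\ell_k)^2}.$$

Each group $K_a$ has weight at least $(|K_a|-2n)/N\ge1/8$. For $k\in K_1$ and $l\in K_3$ we have $|q_j-\ell_ku_j|^2+|q_j-\ell_lu_j|^2\ge cQ_j$. Thus $\Psi'\ge c\sum_{j\le\tau}J_j$.

Since $S_j\le CQ_j$, each $J_j$ is at least $c$. So the sum is at least $cn$, whether or not the level $n/2$ is reached. The last claim follows from $|\Psi(\hat\theta_N^{\mathrm{reg}})|\le|\Psi(\theta)|$. □

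### 4.2 Asymptotic Behavior

Let $R_0\in\mathcal R$ satisfy (Act). By Lemma 2.2 (iii), applied to $t\mapsto v(t)\in L^2(\Omega)$, there is $z_0>0$ such that $R_0$ belongs to the open set

$$\mathcal U=\Big\{R\in\mathcal R:\ \|\mathcal Lv(z_0)\|_{L^2(\Omega)}>2e^{-z_0/1000}\sup_t\|v(t)\|_{L^2(\Omega)}\Big\}.$$

All statements in this section are uniform in $\theta\in\Theta$ and $R\in\mathcal U$. The estimator is scale invariant, so we assume $\sup_t\|v(t)\|_{L^2(\Omega)}=1$. Write $\sigma(\zeta)=\|\eta_k(\zeta)\|_{L^2(\Omega)}$.

We first show that, with probability at least $1-C/\rho$,

$$\sigma(\zeta_j)\ge e^{-\rho/100},\qquad j\le n. \tag{4.1}$$

If $m$ grid points had $\sigma\le e^{-5m}$, then Lemma 2.2 (ii) with $\delta=1/4$ would give $\|\mathcal Lv(z_0)\|_{L^2(\Omega)}\le e^{-z_0/1000}+2me^{-m/2}$. This contradicts $R\in\mathcal U$ for large $N$.

With probability at least $1-C/\rho$, the value $|y_1(\zeta)|$ lies between $\rho^{-2}$ and $\rho$ times the standard deviation of $y_1(\zeta)$ at every grid point. By Lemma 2.1, at least $3m$ grid points then have $|y_1|\ge c\rho^{-2}e^{-5m}$. Hence so do all retained points. These satisfy $\sigma\ge c\rho^{-3}e^{-5m}$, which implies (4.1).

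From now on we condition on $x_1$ and assume (4.1).

*The idealized model.* A superscript $0$ indicates that $y$ is replaced by $y^0$. Let $\boldsymbol\eta_j=(\eta_k(\zeta_j))_{k=2}^N=(\zeta_j+\theta L)\mathbf y_j^0$. Successive Gaussian regression gives

$$\boldsymbol\eta_j=\sum_{i<j}b_{ji}\boldsymbol\eta_i+s_jg_j$$

with deterministic numbers $b_{ji}$ and $s_j\geq0$, and independent standard Gaussian vectors $g_j$. Write $\mathbb E_{j-1}$ for conditioning on $g_1,\dots,g_{j-1}$, and $W_j=W_j(\theta)$.

Since $\Pi_j^0\boldsymbol\eta_i=0$ for $i<j$,

$$r_j^0(\theta)=s_j\Pi_j^0g_j,\qquad q_j^0=h_j+s_j\Pi_j^0W_jg_j,\qquad h_j:=\Pi_j^0W_j\sum_{i<j}b_{ji}\boldsymbol\eta_i. \tag{4.2}$$

Both $\Pi_j^0$ and $h_j$ are predictable. With $\bar w_j=\operatorname{tr}(\Pi_j^0W_j)/\operatorname{tr}\Pi_j^0$ we obtain

$$\psi_j^0(\theta)=s_j\langle g_j,h_j\rangle+s_j^2\langle g_j,\Pi_j^0(W_j-\bar w_j)g_j\rangle.$$

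The matrix in the last term is traceless, so

$$\mathbb E_{j-1}\psi_j^0(\theta)=0,\qquad\mathbb E_{j-1}\psi_j^0(\theta)^2\le Cs_j^2\big(Ns_j^2+|h_j|^2\big). \tag{4.3}$$

**Lemma 4.2.** *Given $g_1,\dots,g_{j-1}$, with probability at least $1-Ce^{-cN}$,*

$$S_j^0\simeq Ns_j^2,\qquad Q_j^0\simeq Ns_j^2+|h_j|^2.$$

*Proof.* Let $P$ be the projection onto $\ker\Pi_j^0+\mathbb Rh_j$, which has rank at most $2n$. Fix a small constant $\epsilon_0$. If $\kappa$ is small, Gaussian concentration shows that, with the stated probability,

$$N/2\le|g_j|^2\le2N,\qquad|Pg_j|+|PW_jg_j|\le\epsilon_0\sqrt N.$$

The diagonal entries of $I+(\vartheta-\theta)W_j$ equal $(\zeta_j+\vartheta\ell_k)/(\zeta_j+\theta\ell_k)\ge c$. By (4.2), for all $\vartheta\in\Theta$,

$$|r_j^0(\vartheta)|\ge s_j\big|(I-P)(I+(\vartheta-\theta)W_j)g_j\big|\ge cs_j\sqrt N.$$

Conversely, $|r_j^0(\theta)|^2\le2Ns_j^2$. The second claim follows from $Q_j^0\simeq|r_j^0(\theta)|^2+|q_j^0|^2$ and $|q_j^0-h_j|\le Cs_j\sqrt N$. □

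Define the predictable information $I_j=1+|h_j|^2/(Ns_j^2)$, with $I_j=\infty$ if $s_j=0$. Let $c_1$ be such that the bounds of Lemma 4.2 imply $Q_j^0/S_j^0\ge c_1I_j$ whenever $Q_j^0>0$. Let $\tau^*$ be the first $j$ with $I_1+\dots+I_j>2n/c_1$, and $\tau^*=n$ if there is none.

The regressions can be arbitrarily ill-conditioned, so Lemma 2.1 alone does not justify the idealized model. The next result is the key step. It shows that the conditioning can only deteriorate by producing information.

**Proposition 4.3.** *There is an event $\Omega_N$, with probability tending to one, on which the bounds of Lemma 4.2 hold for all $j\le n$, we have $\tau\le\tau^*$, and for all $j\le\tau^*$,*

$$Q_j>0,\qquad|J_j-J_j^0|+\Big|\frac{\psi_j(\theta)}{D_j}-\frac{\psi_j^0(\theta)}{D_j^0}\Big|\le e^{-\rho/2}.$$

*Proof. Step 1: Two seminorms.* Let $Z=\operatorname{diag}(\zeta_1,\dots,\zeta_n)$. For $\xi\in\mathbb R^n$, set

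$$\|\xi\|_R=\Big\|\sum_i\xi_i\eta_k(\zeta_i)\Big\|_{L^2(\Omega)},\qquad\|\xi\|_*=\sup_{l\ge0}3^{-l}\|Z^l\xi\|_R<\infty.$$

Note that $\|\xi\|_*=\max(\|\xi\|_R,\|Z\xi\|_*/3)$. With $e_i$ the $i$-th unit vector, Lagrange interpolation gives $\xi_ie_i=\prod_{l\ne i}\frac{Z-\zeta_l}{\zeta_i-\zeta_l}\,\xi$. By Lemma 2.2 (i), $|\xi_i|\sigma(\zeta_i)\le(40e)^n\|\xi\|_*$. Together with (4.1),

$$\max_i|\xi_i|\le e^{5n+\rho/100}\|\xi\|_*. \tag{4.4}$$

Identify $\mathbb R^j$ with the first $j$ coordinates. Let $M_j\in[1,\infty]$ be the smallest constant such that $\|\xi\|_*\le M_j\|\xi\|_R$ on $\mathbb R^j$, with $M_0=1$.

*Step 2: A lower bound for the design.* For $a,a',a''\in\mathbb R^{j-1}$, consider

$$\mathbf z=\sum_{i<j}(a_i+a_i'L+a_i''W_j)\,\mathbf y_i^0.$$

Its $k$-th entry is $\sum_i\xi^{(k)}_i\eta_k(\zeta_i)$, where

$$(Z+\theta\ell_k)\,\xi^{(k)}=a+\ell_ka'+\frac{\ell_k}{\zeta_j+\theta\ell_k}\,a''. \tag{4.5}$$

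Apply Lemma A.1 to each of the three groups and each $j\leq n$. Outside an event of probability $3ne^{-cN}$, for every choice of $j,a,a',a''$, each group contains an index $k$ with $\|\xi^{(k)}\|_R\le C|\mathbf z|/\sqrt N$.

The second divided difference of $\ell\mapsto\ell/(\zeta_j+\theta\ell)$ at these three values $\ell_k$ is $-\theta\zeta_j/\prod(\zeta_j+\theta\ell_k)$, which is bounded away from zero. So the three equations (4.5) can be solved for $a,a',a''$ with bounded coefficients. Whenever $M_{j-1}<\infty$, this gives

$$\|a\|_*+\|a'\|_*+\|a''\|_*\le CM_{j-1}|\mathbf z|/\sqrt N. \tag{4.6}$$

*Step 3: Growth of $M_j$.* Let $b_j=(b_{ji})_{i<j}$ and $f_j=e_j-b_j$. Then $\|f_j\|_R=s_j$, and $f_j$ is orthogonal to $\mathbb R^{j-1}$ with respect to $\|\cdot\|_R$.

Because $W_j\boldsymbol\eta_i=L\mathbf y_i^0+(\zeta_i-\zeta_j)W_j\mathbf y_i^0$, the vector $h_j$ has the form $\mathbf z$ with $a''=(Z-\zeta_j)b_j$. Moreover, $Zf_j=\zeta_jf_j-a''$, so that

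$$\|f_j\|_*\le\max\big(s_j,\ \tfrac23\|f_j\|_*+\tfrac13\|a''\|_*\big).$$

Hence, by (4.6),

$$\|f_j\|_*\le\max(s_j,\|a''\|_*)\le CM_{j-1}\big(s_j^2+|h_j|^2/N\big)^{1/2}. \tag{4.7}$$

If $s_j>0$, decompose $\xi\in\mathbb R^j$ orthogonally as $\xi'+tf_j$ with $\xi'\in\mathbb R^{j-1}$. This yields $M_j\le CM_{j-1}\sqrt{I_j}\le M_{j-1}e^{CI_j}$.

Consequently, $M_{j-1}\le e^{Cn}$ for all $j\le\tau^*$. Since $n\le\kappa\rho$, we can choose $\kappa$ so small that $CM_{j-1}e^{5n+\rho/100}\le e^{\rho/50}$ for these $j$. Two bounds follow.

- By (4.4) and (4.6) with $a''=0$, the matrix with columns $\mathbf y_i^0,L\mathbf y_i^0$, $i<j$, has smallest singular value at least $e^{-\rho/50}$.
- The $j$-th entry of $f_j$ equals one. By (4.4), (4.7) and Lemma 4.2, $Q_j^0\ge ce^{-\rho/25}$.

*Step 4: Perturbation.* By Lemma 2.1, with probability tending to one, all entries of the $\mathbf y_j^0$ are bounded by $N$, and all entries of the $\mathbf y_j-\mathbf y_j^0$ by $Ne^{-\rho}$. Let $\Omega_N$ be the intersection of this event with those from Step 2 and Lemma 4.2.

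Recall that $N$ is polynomial in $\rho$. For $j\le\tau^*$, the singular value bound gives $\|\Pi_j-\Pi_j^0\|\le e^{-0.9\rho}$. Hence $Q_j$, $S_j$ and $\psi_j(\theta)$ are within $e^{-0.8\rho}$ of their idealized versions, which are polynomially bounded. Since $D_j^0\ge ce^{-\rho/25}/n$, the claimed estimate follows.

It remains to show $\tau\le\tau^*$, and we may assume $\tau^*<n$. We have $J_j^0=\varphi(Q_j^0/S_j^0)$, where $\varphi(x)=nx/(n+x)$ is increasing and subadditive on $[0,\infty]$. Therefore

$$\sum_{j\le\tau^*}J_j^0\ge\varphi\Big(c_1\sum_{j\le\tau^*}I_j\Big)\ge\varphi(2n)=\frac{2n}3.$$

So $\sum_{j\le\tau^*}J_j\ge n/2$. □

**Theorem 4.4.** *Every $R_0\in\mathcal R$ that satisfies (Act) has a neighborhood $\mathcal U$ such that, for all $t>0$,*

$$\limsup_{N\to\infty}\ \sup_{\theta\in\Theta,\,R\in\mathcal U}\mathbb P_{\theta,R}\Big(|\hat\theta_N^{\mathrm{reg}}-\theta|>t\,N^{-\frac{1+\min(\beta,1)}2}\Big)\le\frac{C_*}t.$$

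*The estimator and the constant $C_*$ depend only on $\Theta$ and $(\lambda_k)$.*

*Proof.* We show $\mathbb E[1_{\Omega_N}|\Psi(\theta)|]\le C\sqrt{n/N}$. By Lemma 4.1 and Markov's inequality, the error is then of order $(nN)^{-1/2}$, as claimed.

By Proposition 4.3, it suffices to bound the partial sums of $\psi_j^0(\theta)/D_j^0$ up to $\tau^*$. Terms with $s_j=0$ vanish, so let $s_j>0$. The weights $D_j^0$ are not predictable, and we compare them with

$$\bar D_j=\big(\mathbb E_{j-1}(D_j^0)^{1/2}\big)^2.$$

By (4.2) and Lemma 4.2, $\bar D_j\simeq Ns_j^2(1+I_j/n)$. Thus (4.3) gives

$$\mathbb E_{j-1}\big(\psi_j^0(\theta)/\bar D_j\big)^2\le C\min(I_j,n)/N. \tag{4.8}$$

By the definition of $\tau^*$, we have $\sum_{j\le\tau^*}\min(I_j,n)\le Cn$. Doob's inequality yields

$$\mathbb E\max_{i\le\tau^*}\Big|\sum_{j\le i}\psi_j^0(\theta)/\bar D_j\Big|\le C\sqrt{n/N}.$$

Next, $(D_j^0)^{1/2}$ is the minimum over $\vartheta$ of the norm of $(r_j^0(\vartheta),u_j^0/\sqrt n,q_j^0/\sqrt n)$. It is therefore a Lipschitz function of $g_j$ with constant $Cs_j$. By the Gaussian Poincaré inequality, its conditional variance is at most $Cs_j^2\le C\bar D_j/N$.

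On $\Omega_N$ we have $D_j^0\simeq\bar D_j$, and so

$$\Big|\frac{\psi_j^0(\theta)}{D_j^0}-\frac{\psi_j^0(\theta)}{\bar D_j}\Big|\le C\,\frac{|\psi_j^0(\theta)|}{\bar D_j}\cdot\frac{\big|(D_j^0)^{1/2}-\bar D_j^{1/2}\big|}{\bar D_j^{1/2}}.$$

By (4.8) and the Cauchy–Schwarz inequality, the right-hand side has conditional mean at most $C\min(I_j,n)/N$. Summation over $j\le\tau^*$ gives $Cn/N\le C\sqrt{n/N}$. □

### 4.3 Optimality of the Rate

For $\beta>1$ we pass the noise through a random matrix-valued filter. Its law is built to be almost invariant under the change of $\theta$.

**Theorem 4.5.** *For every nonempty open set $\mathcal U\subset\mathcal R$ there is $c_{\mathcal U}>0$ such that*

$$\liminf_{N\to\infty}\ \inf_{\hat\theta_N}\ \sup_{\theta\in\Theta,\,R\in\mathcal U}\mathbb P_{\theta,R}\Big(|\hat\theta_N-\theta|\ge c_{\mathcal U}\,N^{-\frac{1+\min(\beta,1)}2}\Big)\ge\frac14,$$

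*where the infimum is taken over all estimators based on $x_1,\dots,x_N$.*

*Proof.* Constants may depend on $\mathcal U$. Let $\theta=\theta_-$ and $\vartheta=\theta+\epsilon$.

The Bernstein polynomials of a noise $v$ converge to $v$ in $L^2(\Omega)$, uniformly in time. Hence $\mathcal U$ contains a covariance $f(t)f(t')^\top$, where $f$ is a row vector of finitely many polynomials with $f(0)=0$.

*The case $\beta\le1$.* Take $v=fa+\epsilon_0w$, where $a$ is a standard Gaussian vector and $w$ an independent Brownian motion. For small $\epsilon_0$, its covariance lies in $\mathcal U$. We have $\mathbb Ex_k(t)^2\le C/\lambda_k$. Girsanov's theorem, applied conditionally on $a$, bounds the divergence for the $k$-th mode by $C\epsilon^2\lambda_k$. Choose $\epsilon=cN^{-(1+\beta)/2}$.

*The case $\beta>1$.* Let $\epsilon=c_2/N$, where $c_2$ is chosen below.

*Step 1: Filtered noise.* Extend $f$ by zeros to length $p=4N$. Its Laplace transform on $[0,\infty)$ satisfies $|\hat f(s)|\le C|s|^{-2}$ for $\operatorname{Re}s\ge1$.

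Let $F$ be a bounded analytic $p\times p$ matrix function on the right half-plane that is real on the real axis. Let $f_F$ be the inverse Laplace transform of $\hat fF$. It is continuous with $f_F(0)=0$, and $\sup_{[0,1]}|f_F-f|\le C\sup\|F-I\|$. So there is $\epsilon_0>0$, independent of $N$, such that

$$R_F(t,t'):=f_F(t)f_F(t')^\top\in\mathcal U\qquad\text{whenever }\sup\|F-I\|\le\epsilon_0.$$

Under $R_F$ we can write $(v_1,\dots,v_N)=f_F\,a$, where $a$ is a standard Gaussian $p\times N$ matrix. With $\boldsymbol\lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$, the observation is determined by its Laplace transform

$$s\hat f(s)F(s)\,a\,(s+\theta\boldsymbol\lambda)^{-1}. \tag{4.9}$$

A direct calculation gives $(s+\theta\boldsymbol\lambda)^{-1}=\mathsf d(s)(I+E(s))(s+\vartheta\boldsymbol\lambda)^{-1}$, where

$$\mathsf d(s)=\frac{s+\vartheta\rho}{s+\theta\rho},\qquad E(s)=\operatorname{diag}\Big(\frac{\epsilon(\lambda_k-\rho)s}{(s+\theta\lambda_k)(s+\vartheta\rho)}\Big)_{k\le N}.$$

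Let $a^+$ be the pseudoinverse of $a$. The extreme singular values of $a/\sqrt N$ converge to $1$ and $3$, so $\|a\|\|a^+\|\le4$ with probability tending to one. On this event set $Y_1=aEa^+$, and otherwise $Y_1=0$. On this event, (4.9) equals

$$s\hat f(s)\,\mathsf d(s)F(s)(I+Y_1(s))\,a\,(s+\vartheta\boldsymbol\lambda)^{-1}. \tag{4.10}$$

*Step 2: The prior.* Let $\alpha=1/(4\beta)$ and $\omega(t)=\min(t/\rho,\rho/t)^\alpha$. Let $\phi_1=3\pi/4$ and $\phi_{l+1}=\phi_l-2^{-l-1}$, so that all $\phi_l$ exceed $\pi/2$.

Let $G_l$ be independent $p\times p$ Gaussian analytic functions associated with $\mathcal A_l=\mathcal A(\phi_l,\omega)$, independent of $a$. Set $B_l=\varsigma\,32^{-l}G_l/\sqrt p$. For $0<b\le1$, consider the event

$$\mathcal G=\Big\{\sup_{\mathbb S_{\phi_{l+1}}}\|B_l\|\le b\,4^{-l}\text{ for all }l\Big\}.$$

Lemma A.2 with $\omega'=1$ and Markov's inequality give $\mathbb P(\mathcal G^c)\le C\varsigma^2b^{-2}\sum_l4^{-l}$.

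If $\sum_l\sup_{\operatorname{Re}s>0}\|B_l(s)\|<\infty$, let

$$F(B)=\lim_{l\to\infty}(I+B_l)\cdots(I+B_1),$$

and let $F(B)=I$ otherwise. Note that $|\mathsf d-1|\le C\epsilon$. Choose $b$ so small that $R_{F(B)}$ and $R_{\mathsf dF(B)}$ lie in $\mathcal U$ on $\mathcal G$ for large $N$. Then choose $\varsigma$ such that $\mathbb P(\mathcal G^c)\le0.05$.

We compare the mixture of the laws $\mathbb P_{\theta,R_{F(B)}}$ with the mixture of the laws $\mathbb P_{\vartheta,R_{\mathsf dF(B)}}$.

*Step 3: Absorbing $Y_1$.* On $\mathbb S_{\phi_1}$ we have $|E_{kk}(s)|\le C\epsilon\min(1,|s|/\lambda_k,\rho/|s|)$. Hence $\sup\|Y_1\|\le1/8$ for large $N$, and

$$\|Y_1\|_{\mathcal A_1}^2\le C\epsilon^2\sum_{k\le N}(\rho/\lambda_k)^{2\alpha}\le C\epsilon^2N.$$

If $B_l$ satisfies its bound from $\mathcal G$, define on $\mathbb S_{\phi_{l+1}}$

$$Y_{l+1}=B_lY_l(I+B_l+Y_l)^{-1},$$

and let $Y_{l+1}=0$ otherwise. By induction, the inverse has norm at most $2$. Passing from $Y_l$ to $Y_{l+1}$ therefore multiplies both the supremum norm and the Hilbert space norm by at most $2\cdot4^{-l}$.

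Let $B_l'=B_l+Y_l$. On $\mathcal G$, the definition of $Y_{l+1}$ means

$$(I+B_l)(I+Y_l)=(I+Y_{l+1})(I+B_l').$$

Iterating this identity gives $F(B)(I+Y_1)=F(B')$. By (4.10), the observation generated from $(a,B)$ in the first mixture equals the one generated from $(a,B')$ in the second, except on an event of probability $0.05+o(1)$.

The shift $Y_l$ is a function of $a,B_1,\dots,B_{l-1}$, or equivalently of $a,B_1',\dots,B_{l-1}'$. By the chain rule and the Cameron–Martin theorem, the divergence of the law of $(a,B')$ from that of $(a,B)$ equals

$$\frac p{2\varsigma^2}\sum_l32^{2l}\,\mathbb E\|Y_l\|_{\mathcal A_l}^2\le C\epsilon^2N^2\sum_l32^{2l}\prod_{i<l}(2\cdot4^{-i})^2\le Cc_2^2.$$

For small $c_2$, the two mixtures therefore have total variation distance at most $0.2$. Under one of them, any estimator errs by at least $\epsilon/2$ with probability at least $0.4$. Removing the prior mass of $\mathcal G^c$ leaves at least $0.35$. □

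**Remark 4.6.**

(i) Theorem 4.4 covers white, Ornstein–Uhlenbeck, integrated and fractional noise with one estimator. It also covers noise of finite rank and noise whose intensity or regularity changes over time.

(ii) For $A=-\Delta^2$, the linear part of the Cahn–Hilliard equation, we have $\beta=4/d$. The Gaussian rate is then $N^{-1}$ for all $d\le4$, and estimation under an unknown law requires $d\ge8$.

(iii) The unfavorable covariances in Theorem 4.5 depend on $N$ when $\beta>1$, as is usual for a minimax bound. The noise in Theorem 3.3 does not.

(iv) Both estimators use exponentially small quantities. They show what exact observations determine, and we do not claim numerical stability.

## 5 Further Research

We close with some questions that are not settled here.

- Semilinear equations are not covered. For very smooth noise, the spatial regularity of the nonlinear remainder used in [Pas21] need not make this remainder negligible.
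- The spatial covariance of the noise was assumed to be known. It could be treated as a second nuisance parameter.
- Only the rate is determined in Section 4, and only the exponent in Section 3. Optimal constants and limit distributions remain open.
- One may ask which conditions weaker than Gaussianity restore identifiability for $\beta>1/2$.

## Appendix A: Auxiliary Results

The first lemma is an instance of the small-ball method [KM15].

**Lemma A.1.** *There is a universal $c>0$ with the following property. Let $\Gamma_1,\dots,\Gamma_M$ be independent centered Gaussian vectors in $\mathbb R^D$, where $D\le cM$. Then, with probability at least $1-e^{-cM}$,*

$$\sum_{k\le M}\langle a,\Gamma_k\rangle^2\ge\frac M8\min_{k\le M}\operatorname{Var}\langle a,\Gamma_k\rangle\qquad\text{for all }a\in\mathbb R^D.$$

*Proof.* The sets $\{x:|\langle a,x\rangle|\ge t\}$, with $a\in\mathbb R^D$ and $t\ge0$, form a class of VC dimension at most $CD$. The maximal deviation of their empirical frequencies from the expected ones has mean at most $C\sqrt{D/M}$. See [Ver18, Theorem 8.3.23], whose proof uses only independence. By the bounded differences inequality, this deviation is at most $0.1$ with the stated probability.

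Given $a$, take $t^2=\frac14\min_k\operatorname{Var}\langle a,\Gamma_k\rangle$. Then $\mathbb P(|\langle a,\Gamma_k\rangle|\ge t)\ge0.6$ for every $k$. So at least $M/2$ of the summands are at least $t^2$. □

For $\pi/2<\phi\le3\pi/4$, let $\mathbb S_\phi=\{s\ne0:|\arg s|<\phi\}$. A *weight* is a function $\omega:(0,\infty)\to(0,\infty)$ such that $\ln\omega(t)$ is $1$-Lipschitz in $\ln t$. Let $\mathcal A(\phi,\omega)$ be the real Hilbert space of analytic functions on $\mathbb S_\phi$ that are real on the positive axis and satisfy

$$\|f\|_{\mathcal A}^2=\int_0^\infty\int_{-\phi}^{\phi}\frac{|f(te^{iu})|^2}{\omega(t)^2}\,\mathrm du\,\frac{\mathrm dt}t<\infty.$$

For matrix functions, the squared norms of the entries are added.

The associated $p\times p$ *Gaussian analytic function* is $G=\sum_i\Gamma_if_i$. Here $(f_i)$ is an orthonormal basis, and the $\Gamma_i$ are independent real standard Gaussian matrices. By the Cameron–Martin theorem [Bog98, Chapter 2], the divergence between the laws of $G+Y$ and $G$ is $\|Y\|_{\mathcal A}^2/2$ for deterministic $Y$ with entries in $\mathcal A(\phi,\omega)$.

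**Lemma A.2.** *For every weight $\omega'$ and $0<\delta\le1/8$, with a universal constant $C$,*

$$\mathbb E\sup_{s\in\mathbb S_{\phi-2\delta}}\frac{\|G(s)\|^2}{\omega'(|s|)^2}\le Cp\,\delta^{-4}\int_0^\infty\frac{\omega(t)^2}{\omega'(t)^2}\,\frac{\mathrm dt}t.$$

*Proof.* In the coordinate $\ln s$, the sector is a strip. The sub-mean value inequality on discs of radius $\delta$ bounds the point evaluations. It gives $\sum_i|f_i(s)|^2\le C\delta^{-2}\omega(|s|)^2$ on $\mathbb S_{\phi-\delta}$. In particular, the series for $G$ converges locally uniformly almost surely.

The real and imaginary parts of $G(s)$ are multiples of standard Gaussian matrices, whose expected squared operator norm is at most $Cp$. So $\mathbb E\|G(s)\|^2\le Cp\,\delta^{-2}\omega(|s|)^2$ on $\mathbb S_{\phi-\delta}$.

Since $\|G\|^2$ is subharmonic, the supremum in question is at most $C\delta^{-2}$ times the integral of $\|G\|^2/\omega'^2$ over $\mathbb S_{\phi-\delta}$ with respect to $\mathrm du\,\mathrm dt/t$. Take expectations. □

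## Bibliography

[And10] E. Anderes, *On the consistent separation of scale and variance for Gaussian random fields*, Ann. Statist. **38** (2010).

[BK23] D. Bolin and K. Kirchner, *Equivalence of measures and asymptotically optimal linear prediction for Gaussian random fields with fractional-order covariance operators*, Bernoulli **29** (2023).

[Bog98] V. I. Bogachev, *Gaussian Measures*, American Mathematical Society, 1998.

[CKL20] I. Cialenco, H.-J. Kim, and S. V. Lototsky, *Statistical analysis of some evolution equations driven by space-only noise*, Stat. Inference Stoch. Process. **23** (2020).

[CLP09] I. Cialenco, S. V. Lototsky, and J. Pospíšil, *Asymptotic properties of the maximum likelihood estimator for stochastic parabolic equations with additive fractional Brownian motion*, Stoch. Dyn. **9** (2009).

[Dri97] B. K. Driver, *Integration by parts and quasi-invariance for heat kernel measures on loop groups*, J. Funct. Anal. **149** (1997).

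[Dur60] J. Durbin, *Estimation of parameters in time-series regression models*, J. Roy. Statist. Soc. Ser. B **22** (1960).

[HR95] M. Huebner and B. L. Rozovskii, *On asymptotic properties of maximum likelihood estimators for parabolic stochastic PDE's*, Probab. Theory Relat. Fields **103** (1995).

[KM15] V. Koltchinskii and S. Mendelson, *Bounding the smallest singular value of a random matrix without concentration*, Int. Math. Res. Not. (2015).

[Kří20] P. Kříž, *A space-consistent version of the minimum-contrast estimator for linear stochastic evolution equations*, Stoch. Dyn. **20** (2020).

[KŠ22] P. Kříž and J. Šnupárková, *Pathwise least-squares estimator for linear SPDEs with additive fractional noise*, arXiv:2203.05234 (2022).

[LS01] R. S. Liptser and A. N. Shiryaev, *Statistics of Random Processes II*, 2nd ed., Springer, 2001.

[Pas21] G. Pasemann, *Parameter Estimation for Semilinear Stochastic Partial Differential Equations*, Dissertation, Technische Universität Berlin, 2021.

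[Sen68] P. K. Sen, *Estimates of the regression coefficient based on Kendall's tau*, J. Amer. Statist. Assoc. **63** (1968).

[Tsy09] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[Ver18] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[Zha04] H. Zhang, *Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics*, J. Amer. Statist. Assoc. **99** (2004).
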